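\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\vol}{vol}
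\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\title{The Limits of Cubature for Volumes of\\ Perspective Relaxations on a Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The disjunction between the origin and a $d$-simplex carrying a convex cost $f$ has two standard relaxations, the perspective one and the na\"{i}ve one. Xu and Lee compare them by volume, and they propose cubature when no closed form is available. We determine how far this proposal can be taken for general convex $f$, as $d\to\infty$. Suppose that a deterministic method knows $f$ at the vertices, asks adaptively for the value and a subgradient at $N$ points, and must return an interval containing the volume of the perspective relaxation. For $N=\lceil d^\gamma\rceil$ with $\gamma\ge0$ fixed, the best worst-case ratio of the endpoints is asymptotic to $d/U_{\lfloor\gamma\rfloor}$. Here $U_0=1$, $U_1=\e$, $U_2=\e^2-\e,\dots$ are values of the renewal function of the uniform distribution. For superpolynomial but subexponential $N$, the best ratio is asymptotic to $d\log(d/\log N)/(2\log N)$. Explicit equal-weight cubature rules attain these bounds. On translated and dilated standard simplices, no deterministic method with $\e^{o(d)}$ queries can always tell whether the perspective relaxation cuts off almost none or almost all of the na\"{i}ve one.
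\end{abstract}

\section{Introduction}

In many mixed-integer nonlinear models, an indicator variable $z$ decides whether a vector $\bx$ is zero or lies in a polytope, where it incurs a convex cost $f(\bx)$. The perspective relaxation gives the convex hull of this disjunction \cite{GL}, while the weaker na\"{i}ve relaxation is easier for general-purpose solvers. Volume was introduced as a way to compare relaxations in \cite{LM}. It was applied to these two relaxations on intervals in \cite{LSS}, on simplices in \cite{XL}, and on boxes in \cite{XLbox}.

On a simplex, both volumes are integrals involving $f$, and \cite{XL} evaluates them for some powers and exponentials. For other functions, \cite[Sec.~4.3]{XL} suggests cubature, and tests the idea on the log-sum-exp function with $d=3$. We ask what can be guaranteed in this way when $d$ is large, if we are free to choose the best cubature rule, or any other deterministic method.

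The closest positive result that we know is the refined Hermite--Hadamard inequality of \cite[Thm.~4]{WW}. In our language, it says that the values of $f$ at the vertices and the centroid determine the volume of the perspective relaxation up to a factor $d+1$, and that this factor is sharp for these data. On the negative side, the volume of a general convex body is hard to approximate deterministically \cite{El,BF}; see \cite{DV} for algorithms. These lower bounds do not cover our special bodies, for which the factor $d+1$ is already available.

For convex functions from the cube to $[0,1]$, the optimal \emph{absolute} integration error with $N$ values has order $N^{-2/d}$ for fixed $d$ \cite{KNP}. A small constant error requires exponentially many values \cite{HNW}. Like \cite{HNW}, we use the classical method of two fooling functions. But one of their two functions is zero, and this is of no use here, because a convex function vanishing at the vertices and the centroid of a simplex vanishes on all of it. We need a different pair, and it turns out to give the exact leading constant.

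\medskip
\noindent{\bf Organization and contributions.}
Below we define $\alpha(d,N)$, the best factor up to which a deterministic method with $N$ first-order queries can determine the volume of the perspective relaxation for every convex $f$. In Section~\ref{sec:vol}, we express volumes through exponential random variables and compute the constants that we need. In Section~\ref{sec:int}, we prove a lower bound for all deterministic methods and construct cubature rules that match it. The outcome is Theorem~\ref{thm:main}, which is summarized in Table~\ref{tab}. It implies that a bounded factor requires exponentially many queries.

In Section~\ref{sec:comp}, we turn to the na\"{i}ve relaxation and the cut-off ratio. On translated and dilated standard simplices, we show that subexponentially many deterministic queries cannot separate a ratio near $0$ from a ratio near $1$. We also show that, on suitable simplices, the rule used in \cite{XL} is wrong by a factor of order at least $d$ for log-sum-exp itself. Section~\ref{sec:conc} has some open questions.

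\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
Number of queries & Optimal factor, up to $1+o(1)$\\ \hline\hline
$1\le N\ll d/\log d$ & $d$\\
$d/\log d\ll N\ll (d/\log d)^2$ & $d/\e$\\
$(d/\log d)^2\ll N\ll (d/\log d)^3$ & $d/(\e^2-\e)$\\
$(d/\log d)^k\ll N\ll (d/\log d)^{k+1}$, $k$ fixed & $d/U_k$, see \eqref{eq:U}\\ \hline
$\log d\ll\log N\ll d$ & $d\log(d/\log N)/(2\log N)$
\end{tabular}
\caption{The factor $\alpha(d,N)$ as $d\to\infty$. The values at the vertices are not counted in $N$.}
\label{tab}
\end{table}

\noindent{\bf Notation.}
Vectors are in boldface, $\one$ is the all-ones vector, and $\Delta_d:=\conv\{\zero,\be_1,\dots,\be_d\}$. For $\by\in\R^n$, we write $|\by|$ for the $1$-norm, $\by(T):=\sum_{i\in T}y_i$, and $\sigma_a(\by)$ for the sum of the $a$ smallest coordinates. We let $x_+:=\max\{x,0\}$ and $0^0:=1$. Logarithms are natural. Limits are taken along any sequence $d\to\infty$; $A\ll B$ means $A/B\to0$, and $A\sim B$ means $A/B\to1$.

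\medskip
Let $J:=\conv\{\bv_0,\dots,\bv_d\}\subset\R^d_{\ge0}\setminus\{\zero\}$ be a $d$-simplex, and let $f:\R^d\to\R$ be convex. Let $\mu$ be the affine function that interpolates $f$ at the vertices, and let $\tilde\mu$ be the linear function with $\tilde\mu(\bx,1)=\mu(\bx)$. The set $\hat J:=\{(\bx,z):\bx\in zJ,\ 0\le z\le1\}$ is a $(d+1)$-simplex. The \emph{perspective relaxation} and, when $f(\zero)=0$, the \emph{na\"{i}ve relaxation} are
\begin{align*}
P(f,J)&:=\cl\{(\bx,y,z):zf(\bx/z)\le y\le\tilde\mu(\bx,z),\ (\bx,z)\in\hat J,\ z>0\},\\
P^0(f,J)&:=\{(\bx,y,z):f(\bx)\le y\le\tilde\mu(\bx,z),\ (\bx,z)\in\hat J\}.
\end{align*}
The \emph{cut-off ratio} is $\rho(f,J):=1-\vol(P(f,J))/\vol(P^0(f,J))$.

A \emph{method with $N$ queries} is a deterministic procedure that is given $J$ and $f(\bv_0),\dots,f(\bv_d)$. It chooses $N$ points of $\R^d$ adaptively, and at each of them an oracle returns the value of $f$ and one subgradient. Computation is free. This model includes every cubature rule with $N$ nodes, even with negative weights or with nodes outside $J$. A method \emph{has factor $\alpha$} if its output $A$ satisfies
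\[
A/\alpha\le\vol(P(f,J))\le A
\]
for every convex $f$ and all valid answers of the oracle. We let $\alpha(d,N)$ be the infimum of the factors of such methods. It does not depend on $J$, by \eqref{eq:vol} below and an affine change of variables. We define $\alpha^0(J,N)$ in the same way for $\vol(P^0(f,J))$, over convex $f$ with $f(\zero)=0$.

Finally, for integers $k\ge0$, we put
\begin{equation}\label{eq:U}
U_k:=\sum_{j=0}^k\frac{(j-k)^j}{j!}\,\e^{k-j}.
\end{equation}
We consider the following regimes for $N=N(d)\ge1$, each with an associated quantity $W$.
\begin{itemize}
\item[(A)] For a fixed integer $k\ge0$, we have $N\ll(d/\log d)^{k+1}$ and, if $k\ge1$, also $N\gg(d/\log d)^k$. Here $W:=U_k$.
\item[(B)] We have $\log d\ll\log N\ll d$. Here $W:=2\log N/\log(d/\log N)$.
\end{itemize}
In asymptotic statements, $n$ is an integer of the same order as $d$. Replacing $d$ by $n$ preserves the regime and changes $W$ only by a factor $1+o(1)$.

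\section{Volumes of relaxations}\label{sec:vol}

The volume formulae of \cite[Sec.~2]{XL} can be written as
\begin{equation}\label{eq:vol}
\vol(P(f,J))=\frac1{d+2}\int_J(\mu-f)\,d\bx,\qquad
\vol(P^0(f,J))=\int_{\hat J}\bigl(\tilde\mu(\bx,z)-f(\bx)\bigr)\,d\bx\,dz.
\end{equation}
Both are linear in $f$. Both integrands are concave and vanish at the vertices of the simplex of integration, so they are nonnegative.

Let $\mathcal G_n$ be the set of continuous, concave, positively $1$-homogeneous functions $G:\R^n_{\ge0}\to\R_{\ge0}$. Let $\bX$ have $n$ independent exponential coordinates of mean $1$, and put $I(G):=\E\,G(\bX)$.

\begin{lemma}\label{lem:hom}
Suppose that $g$ is continuous, concave and nonnegative on a simplex with $n$ vertices. Let $G$ be the $1$-homogeneous extension to $\R^n_{\ge0}$ of $g$, written in barycentric coordinates. Then $G\in\mathcal G_n$, and the mean of $g$ is $I(G)/n$. In particular, if $G_f\in\mathcal G_{d+1}$ arises from $\mu-f$ on $J$, then
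\[
\vol(P(f,J))=c_J\,I(G_f),\qquad\text{where } c_J:=\frac{\vol(J)}{(d+1)(d+2)}.
\]
\end{lemma}
\begin{proof}
The function $G(\by)=|\by|\,g(\by/|\by|)$ is a perspective of $g$, so it is concave. The vector $\bX/|\bX|$ is uniform on the simplex of barycentric coordinates and independent of $|\bX|$, and $\E|\bX|=n$.
\end{proof}

Our estimates depend on the smallest coordinates of $\bX$. Let $E_1,E_2,\dots$ be independent exponential variables of mean $1$, and define
\[
\Gamma_j:=\sum_{i=1}^jE_i,\qquad S_a:=\sum_{j=1}^a\Gamma_j,\qquad
\Lambda_k:=\inf_{a>k}\frac{S_a}{a-k},\qquad \xi:=\inf_{a\ge1}\frac{S_a}{a^2}.
\]
By R\'enyi's representation \cite{Re}, we may take the $j$-th smallest coordinate of $\bX$ to be $\sum_{i\le j}E_i/(n-i+1)$, simultaneously for all $j\le n$. The permutation that sorts $\bX$ is uniform and independent of these values. Hence, for $1\le a\le n$,
\begin{equation}\label{eq:renyi}
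\frac{S_a}{n}\le\sigma_a(\bX)\le\frac{S_a}{n-a+1},\qquad
\E\,\sigma_a(\bX)\le\frac{a(a+1)}{2(n-a+1)}.
\end{equation}

\begin{lemma}\label{lem:Lambda}
For every integer $k\ge0$, we have $\E\Lambda_k=U_k$. Moreover, almost surely, $\xi>0$ and $\liminf_{k\to\infty}\Lambda_k/(2k)\ge1$.
\end{lemma}
\begin{proof}
For $x>0$, we have $\Lambda_k\ge x$ if and only if $\sum_{j\le a}(1-\Gamma_j/x)\le k$ for all $a\ge0$; the inequalities with $a\le k$ hold automatically. Because the terms decrease, this is equivalent to
\[
\sum_{j:\,\Gamma_j\le x}(1-\Gamma_j/x)\le k.
\]
The $\Gamma_j$ form a Poisson process of rate $1$. Given that $r$ of them lie in $[0,x]$, the left-hand side is distributed as a sum of $r$ independent uniform variables on $[0,1]$. By inclusion--exclusion, such a sum is at most $k$ with probability
\[
\pi_r=\frac1{r!}\sum_{j=0}^k(-1)^j\binom rj(k-j)^r.
\]
Therefore,
\[
\E\Lambda_k=\int_0^\infty\sum_{r\ge0}\e^{-x}\frac{x^r}{r!}\,\pi_r\,dx=\sum_{r\ge0}\pi_r
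=\sum_{j=0}^k\frac{(-1)^j}{j!}\sum_{r\ge j}\frac{(k-j)^r}{(r-j)!}=U_k.
\]
By the strong law of large numbers, $S_a/a^2\to1/2$ almost surely. This gives $\xi>0$. Together with $a^2\ge4k(a-k)$, it also gives the last claim.
\end{proof}

\begin{remark}
The sum $\sum_r\pi_r$ is the classical renewal function of the uniform distribution. That is, $U_k$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $k$.
\end{remark}

\section{Integration over a simplex}\label{sec:int}

\subsection{Two functions with the same data}\label{sec:lower}

Fix an integer $m$ with $1\le m\le n/2$. For $\by\in\R^n$, let $T(\by)$ be the index set of the $m$ smallest coordinates, with ties broken by index. Define
\[
\nu(\by):=\max\{0,-y_1,\dots,-y_n\},\qquad H(\by):=\frac{\sigma_m(\by)}m-n\,\nu(\by).
\]
The term $\nu$ vanishes on $\R^n_{\ge0}$; it serves only to handle queries outside the simplex. For each $\by$, fix a supergradient $\bg(\by)$ at $\by$ of the concave function
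\begin{equation}\label{eq:piece}
\by'\mapsto\frac{\by'(T(\by))}{m}-n\,\nu(\by').
\end{equation}
Our oracle answers the query $\by$ with $H(\by)$ and $\bg(\by)$.

Let $Y\subset\R^n$ satisfy $1\le|Y|\le N$. Let $\mathcal T$ consist of the sets $T(\by)$, $\by\in Y$, together with two disjoint sets of size $m$. For $R\subset\{1,\dots,n\}$, put $\kappa(R):=\max_{\by\in Y}|R\cap T(\by)|$. We define
\[
G^+(\by):=\min_{T\in\mathcal T}\frac{\by(T)}m-n\,\nu(\by),\qquad
G^-(\by):=\min\Bigl\{H(\by),\ \min_{R:\,|R|>\kappa(R)}\frac{\by(R)}{|R|-\kappa(R)}\Bigr\}.
\]
Thus $G^+$ discards pieces of $H$ that have not been seen, while $G^-$ adds pieces that would have gone unnoticed.

\begin{lemma}\label{lem:fool}
The functions $G^-\le H\le G^+$ are concave, piecewise linear and positively $1$-homogeneous on $\R^n$. They are nonnegative on $\R^n_{\ge0}$, and they vanish at $\be_1,\dots,\be_n$. At every $\by\in Y$, all three have the same value, and $\bg(\by)$ is a supergradient of each.
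\end{lemma}
\begin{proof}
Each function is a minimum of finitely many linear functions with nonnegative coefficients, and the inequalities are clear. Each index $i$ is missed by one of the two disjoint sets in $\mathcal T$, so $G^+(\be_i)=0$.

Let $\by\in Y$. Then $G^+(\by)=H(\by)$, because $T(\by)\in\mathcal T$. Suppose that $r:=|R|-\kappa(R)\ge1$. We can choose $r$ indices of $R$ outside $T(\by)$, and for these $y_i\ge\sigma_m(\by)/m$. The other indices have $y_i\ge-\nu(\by)$. Hence
\[
\frac{\by(R)}r\ge\frac{\sigma_m(\by)}m-\frac{\kappa(R)}r\,\nu(\by)\ge H(\by),
\]
and so $G^-(\by)=H(\by)$. Finally, \eqref{eq:piece} dominates all three functions and agrees with them at $\by$. So $\bg(\by)$ is a supergradient of each.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that $N$ is in regime \textup{(A)} or \textup{(B)}. Then we can choose $m$, independently of $Y$, so that
\[
I(G^+)\ge1-o(1)\qquad\text{and}\qquad I(G^-)\le(1+o(1))\,\frac Wn,
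\]
uniformly over all $Y\subset\R^n$ with $1\le|Y|\le N$.
\end{proposition}
\begin{proof}
For $s\ge0$, we have $\E\,\e^{s(1-X_1)}=\e^s/(1+s)\le\e^{s^2/2}$. By Jensen's inequality,
\[
\exp\Bigl(s\,\E\max_{T\in\mathcal T}\bigl(m-\bX(T)\bigr)\Bigr)\le(N+2)\,\e^{ms^2/2}.
\]
Optimizing over $s$ gives $I(G^+)\ge1-\sqrt{2\log(N+2)/m}$. So the first claim holds whenever $m\gg\log(N+2)$, which will be true of both choices below.

Let $R_a$ be the index set of the $a$ smallest coordinates of $\bX$. These sets are determined by the sorting permutation, so they are independent of the sums $\sigma_j(\bX)$. The indices of $j$ prescribed ranks all lie in a given set of size $m$ with probability at most $(m/n)^j$. Thus,
\begin{equation}\label{eq:union}
\PP\bigl(\kappa(R_a)\ge j\bigr)\le N\binom aj\Bigl(\frac mn\Bigr)^j.
\end{equation}
We also have $G^-(\bX)\le\sigma_m(\bX)/m$, and the right-hand side has mean at most $(m+1)/n$ by \eqref{eq:renyi}.

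\emph{Regime} (A). Because $N(\log n/n)^{k+1}\to0$, we can choose $m$ with $\log n\ll m\le\log^2n$ and $\omega:=N(m/n)^{k+1}\to0$. Fix an integer $\bar a>k$. We use three bounds.
\begin{itemize}
\item If $\kappa(R_{\bar a})\le k$, then $G^-(\bX)\le\min_{k<a\le\bar a}\sigma_a(\bX)/(a-k)$.
\item If $\kappa(R_{\bar a})\ge k+1$ and $\kappa(R_{k+2})\le k+1$, then $G^-(\bX)\le\sigma_{k+2}(\bX)$.
\item If $\kappa(R_{k+2})=k+2$, then we use $G^-(\bX)\le\sigma_m(\bX)/m$.
\end{itemize}
By independence, \eqref{eq:renyi} and \eqref{eq:union},
\[
I(G^-)\le\frac1{n-\bar a}\,\E\min_{k<a\le\bar a}\frac{S_a}{a-k}
+\binom{\bar a}{k+1}\omega\,\frac{(k+2)(k+3)}{2(n-k-1)}
+\frac{\omega m}n\cdot\frac{m+1}n.
\]
The last two terms are $o(1/n)$. As $\bar a\to\infty$, the expectation in the first term tends to $\E\Lambda_k=U_k$, by dominated convergence and Lemma~\ref{lem:Lambda}.

\emph{Regime} (B). Put $L:=\log N$ and $\ell:=\log(n/L)$, so that $\ell\to\infty$ and $L/\ell\to\infty$. Let $m:=\lceil L\ell\rceil$. Then $L\ll m\ll n$ and $\log(n/m)\sim\ell$. Fix $\varepsilon>0$, and let $k:=\lceil(1+\varepsilon)L/\ell\rceil$. By \eqref{eq:union},
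\[
\PP\bigl(\kappa(R_{2k})\ge k\bigr)\le N(4m/n)^k=\e^{-(\varepsilon+o(1))L}=o(1/n).
\]
Outside this event, $G^-(\bX)\le\sigma_{2k}(\bX)/k$. Using independence again, we obtain
\[
I(G^-)\le\frac{2k+1}{n-2k+1}+o(1/n)=(1+\varepsilon+o(1))\frac Wn.
\]
Because $m$ does not depend on $\varepsilon$, the result follows.
\end{proof}

\subsection{Cubature rules from order statistics}\label{sec:upper}

Replacing a random vector by its conditional mean gives a one-sided bound on the expectation of a concave function. This use of Jensen's inequality is standard in stochastic programming \cite{BL}. We condition on where the smallest coordinates of $\bX$ are. Grouping the coordinates into short blocks saves the logarithmic factors in Table~\ref{tab}.

Fix a block size $h$, and let $b:=\lfloor n/h\rfloor$. Split the indices into blocks $B_1,\dots,B_b$ of size $h$ and a remainder $B_0$. For $1\le j\le b$, let $Z_j$ be the average and $V_j$ the minimum of $\bX$ on $B_j$. Fix integer \emph{breakpoints} $0=a_0<a_1<\dots<a_r=b$. Let $\bp\in\R^b$ be the vector that is constant on each range of indices $(a_{i-1},a_i]$ and satisfies
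\[
p_1+\dots+p_{a_i}=\E\,\sigma_{a_i}(\bZ),\qquad i=1,\dots,r.
\]
Then $\bp$ is positive, its values on successive ranges increase strictly, and $|\bp|=b$.

Each distinct rearrangement $\bp'$ of $\bp$ gives a \emph{node} $\by\in\R^n$, equal to $p'_j$ on $B_j$ for $j\ge1$, and equal to $1$ on $B_0$. Let $Q(G)$ be the average of $G$ over the nodes. Every node has $|\by|=n$. So, in the notation of Lemma~\ref{lem:hom}, $Q(G)/n$ is an equal-weight cubature rule for the mean of $g$, at the interior points with barycentric coordinates $\by/n$.

\begin{lemma}\label{lem:sandwich}
Suppose that $G\in\mathcal G_n$, and let
\[
\lambda:=\min\Bigl\{\min_{1\le a\le b}\frac{\sigma_a(\bV)}{\sigma_a(\bp)},\ \min_{i\in B_0}X_i\Bigr\},
\]
where an empty minimum is $+\infty$. Then $(\E\lambda)\,Q(G)\le I(G)\le Q(G)$.
\end{lemma}
\begin{proof}
For each block $B_j$, $j\ge1$, record which range $(a_{i-1},a_i]$ contains the rank of $Z_j$. The possible records are equally likely, and they correspond bijectively to the nodes. Given the record, the blocks in one range are exchangeable, as are the coordinates within a block, and the coordinates in $B_0$ keep their distribution. So the conditional mean of $\bX$ is the corresponding node. Jensen's inequality gives $I(G)\le Q(G)$.

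Averaging $G$ over the permutations of the blocks $B_1,\dots,B_b$ changes neither $I(G)$ nor $Q(G)$. So, for the other inequality, we may assume that $G(\by)=Q(G)$ at every node. Let $\bc$ be a supergradient of $G$ at the point $\bX>\zero$. By homogeneity, $\bc^\top\bX=G(\bX)$, and $\bc^\top\by\ge G(\by)$ for all $\by\ge\zero$. In particular, $\bc\ge\zero$.

Relabel the blocks so that $\bc(B_1)\ge\dots\ge\bc(B_b)$, and let $\by$ be the node equal to $p_j$ on $B_j$. For every $a$, we have $V_1+\dots+V_a\ge\sigma_a(\bV)\ge\lambda(p_1+\dots+p_a)$. Summation by parts gives
\[
G(\bX)=\bc^\top\bX\ge\sum_{j=1}^b\bc(B_j)V_j+\lambda\,\bc(B_0)\ge\lambda\,\bc^\top\by\ge\lambda\,Q(G).
\]
We finish by taking expectations.
\end{proof}

\begin{proposition}\label{prop:upper}
Suppose that $N$ is in regime \textup{(A)} or \textup{(B)}. Then we can choose the block size and the breakpoints so that $Q$ has at most $N$ nodes and, uniformly over $G\in\mathcal G_n$,
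\[
(1-o(1))\,\frac Wn\,Q(G)\le I(G)\le Q(G).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sandwich}, it is enough to arrange that $n\,\E\lambda\ge(1-o(1))W$. The variables $hV_j$ are independent and exponential with mean $1$. Applying \eqref{eq:renyi} to them, we may assume that
\begin{equation}\label{eq:V}
\sigma_a(\bV)\ge\frac{S_a}{hb}\ge\frac{S_a}n,\qquad 1\le a\le b.
\end{equation}

\emph{Regime} (A), $k=0$. Take $h=1$ and the breakpoints $0,n$. The only node is $\one$, and $\lambda=\min_iX_i$ has mean $1/n$.

\emph{Regime} (A), $k\ge1$. Take $h:=\lceil nN^{-1/k}\rceil\ll\log n$ and the breakpoints $0,k,b$. There are $\binom bk\le(n/h)^k\le N$ nodes. The vector $\bp$ has $k$ entries equal to some $\eta$, and its other entries equal some $\theta\in[1,b/(b-k)]$. So $\theta\to1$.

We claim that $\eta\to0$. Choose $k$ disjoint groups of $b':=\lfloor b/k\rfloor$ blocks. Then $\sigma_k(\bZ)$ is at most the sum of the minima of $\bZ$ over the groups. For fixed $\delta>0$, the minimum of $Z_1,\dots,Z_{b'}$ is at most $\delta$ unless $Z_2,\dots,Z_{b'}>\delta$, and in that case it is at most $Z_1$. Hence
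\[
\eta\le\E\min_{j\le b'}Z_j\le\delta+\bigl(1-(1-\e^{-\delta})^h\bigr)^{b'-1}.
\]
The last term tends to $0$, because $(1-\e^{-\delta})^h=n^{-o(1)}$ and $b'=n^{1-o(1)}$. This proves the claim.

Because $S_a\ge a\Gamma_1$ and $S_a\ge(a-k)_+\Lambda_k$, we have
\[
\sigma_a(\bp)\le a\eta+(a-k)_+\theta\le S_a\Bigl(\frac\eta{\Gamma_1}+\frac\theta{\Lambda_k}\Bigr).
\]
Also, $\min_{i\in B_0}X_i\ge E_0/h$, where $E_0$ is exponential with mean $1$ and independent of $E_1,E_2,\dots$. With \eqref{eq:V}, we obtain
\[
n\,\E\lambda\ge\E\min\Bigl\{\Bigl(\frac\eta{\Gamma_1}+\frac\theta{\Lambda_k}\Bigr)^{-1},\ \frac{nE_0}h\Bigr\}.
\]
The joint law of $\Gamma_1,\Lambda_k,E_0$ does not depend on $n$. By Fatou's lemma, $\liminf n\,\E\lambda\ge\E\Lambda_k=U_k$.

\emph{Regime} (B). Again let $L:=\log N$ and $\ell:=\log(n/L)$. Fix $\varepsilon\in(0,1)$, and let $k:=\lfloor(1-\varepsilon)L/\ell\rfloor$, so that $1\ll k\ll n$. Take $h=1$, and take as breakpoints $n$ and the numbers $\lfloor k/2^j\rfloor$, $j\ge0$. For large $n$, the number of nodes is at most
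\[
\binom nk2^{k+k/2+k/4+\cdots}\le(4\e n/k)^k=\e^{(1-\varepsilon+o(1))L}\le N.
\]
For $1\le a\le k$, there is a breakpoint $a'$ with $a\le a'\le\min\{2a-1,k\}$. So \eqref{eq:renyi} gives $\sigma_a(\bp)\le\E\,\sigma_{a'}(\bX)\le2a^2/(n-k)$. The last $n-k$ entries of $\bp$ are at most $n/(n-k)$. Therefore, for all $1\le a\le n$,
\[
(n-k)\,\sigma_a(\bp)\le2a^2+n(a-k)_+\le S_a\Bigl(\frac2\xi+\frac n{\Lambda_k}\Bigr).
\]
With \eqref{eq:V}, this yields
\[
\frac{n\,\E\lambda}{2k}\ge\frac{n-k}n\;\E\Bigl[\Bigl(\frac{4k}{n\xi}+\frac{2k}{\Lambda_k}\Bigr)^{-1}\Bigr].
\]
By Lemma~\ref{lem:Lambda} and Fatou's lemma, the right-hand side is at least $1-o(1)$. Because $2k\sim(1-\varepsilon)W$, the result follows by letting $\varepsilon$ tend to $0$ sufficiently slowly.
\end{proof}

For example, take $h=k=1$ and $n=d+1$. The rule then uses the $d+1$ points whose barycentric coordinates are the permutations of $(1,d+2,\dots,d+2)/(d+1)^2$, and its factor is $(1+o(1))\,d/\e$.

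\subsection{The optimal factor}

\begin{theorem}\label{thm:main}
Suppose that $d\to\infty$ and $N=N(d)\ge1$.
\begin{enumerate}
\item[(a)] If $k\ge0$ is a fixed integer, $N\ll(d/\log d)^{k+1}$, and either $k=0$ or $N\gg(d/\log d)^k$, then
\[
\alpha(d,N)\sim\frac d{U_k}.
\]
\item[(b)] If $\log d\ll\log N\ll d$, then
\[
\alpha(d,N)\sim\frac{d\,\log(d/\log N)}{2\log N}.
\]
\end{enumerate}
In both cases, the factor is attained asymptotically by applying to $\mu-f$ an equal-weight cubature rule with interior nodes.
\end{theorem}
\begin{proof}
Let $n:=d+1$. By Lemma~\ref{lem:hom} and Proposition~\ref{prop:upper}, the output $A:=c_JQ(G_f)$ has factor at most $(1+o(1))\,d/W$.

Conversely, consider a method with $N$ queries and factor $\alpha$. Let $\bt(\bx)\in\R^n$ denote the barycentric coordinates of $\bx\in\R^d$ with respect to $J$. Take $m$ from Proposition~\ref{prop:lower}, and run the method on $-H(\bt(\bx))$, with the subgradients obtained from $\bg$ by the chain rule. Let $Y$ be the image under $\bt$ of the set of queries, and put $f^\pm(\bx):=-G^\pm(\bt(\bx))$.

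By Lemma~\ref{lem:fool}, both $f^+$ and $f^-$ are convex, vanish at the vertices, and are consistent with every answer. So the output $A$ satisfies
\[
\vol(P(f^+,J))\le A\le\alpha\vol(P(f^-,J)).
\]
Because $G_{f^\pm}=G^\pm$ on $\R^n_{\ge0}$, we get $\alpha\ge I(G^+)/I(G^-)\ge(1-o(1))\,d/W$.
\end{proof}

\begin{remark}
The rule for $k=0$ recovers the factor $d+1$ of \cite{WW}. Theorem~\ref{thm:main} shows that $o(d/\log d)$ further queries do not improve it asymptotically. It also shows that adaptivity, subgradients, negative weights and exterior nodes give no asymptotic gain in either regime.
\end{remark}

\begin{cor}\label{cor:exp}
For fixed $\gamma\ge0$, we have $\alpha(d,\lceil d^\gamma\rceil)\sim d/U_{\lfloor\gamma\rfloor}$. For any sequence $N(d)\ge1$, the factor $\alpha(d,N)$ is bounded if and only if $\liminf(\log N)/d>0$.
\end{cor}
\begin{proof}
The first claim is a case of Theorem~\ref{thm:main}(a). For the second, note that $\alpha(d,N)\le d+1$ and that $\alpha(d,N)$ is nonincreasing in $N$. If $\log N\ll d$ along a subsequence, then we can enlarge $N$ into regime (B), and so $\alpha(d,N)\to\infty$ along it. Conversely, suppose that $\liminf(\log N)/d>0$, but $\alpha:=\alpha(d,N)\to\infty$ along a subsequence. Then $N':=\lceil\e^{d/\sqrt\alpha}\rceil$ is in regime (B), and eventually $N'\le N$. So $\alpha\le\alpha(d,N')\sim\frac14\sqrt\alpha\log\alpha$, a contradiction.
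\end{proof}

\section{Comparing na\"{i}ve and perspective relaxations}\label{sec:comp}

\subsection{The volume of the na\"{i}ve relaxation}

Here the position of $J$ relative to the origin matters. For lower bounds, we use the simplices
\begin{equation}\label{eq:J}
J=\bv_0+u\Delta_d,\qquad\zero\ne\bv_0\in\R^d_{\ge0},\quad u>0,
\end{equation}
of \cite[Secs.~4.2--4.3]{XL}, where $\bv_0$ and $u$ may depend on $d$ in any way. The other vertices are $\bv_j=\bv_0+u\be_j$. For $1\le j\le d$, define
\[
q_j:=\frac{v_{0j}}{|\bv_0|+u},\qquad w_j(\bx):=\frac{x_j-q_j\one^\top\bx}{u}.
\]
The function $w_j$ is linear, and in barycentric coordinates it equals $t_j+q_jt_0$. Note that $\sum_jq_j<1$. Given $K\subset\{1,\dots,d\}$, we write $\bw:=(w_j)_{j\in K}$ and $\bq:=(q_j)_{j\in K}$.

\begin{lemma}\label{lem:embed}
Suppose that $J$ is as in \eqref{eq:J}, $|K|=n$, $G$ is one of the functions $G^\pm$ of Section~\ref{sec:lower}, and $f(\bx):=-G(\bw(\bx))$. Then $f$ is convex, $f(\bv_0)=-G(\bq)$, and $f$ vanishes at $\zero,\bv_1,\dots,\bv_d$. Moreover,
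\[
c_J\,I(G)\le\vol(P(f,J))=\vol(P^0(f,J))\le\frac{c_J\,I(G)}{1-|\bq|}.
\]
\end{lemma}
\begin{proof}
We have $\bw(\bv_0)=\bq$, and for $j\ge1$ the vector $\bw(\bv_j)$ is zero or a unit vector. So the first claims follow from Lemma~\ref{lem:fool}. Because $zf(\bx/z)=f(\bx)$ for $z>0$, the two relaxations coincide. Next,
\[
G_f(\by)=G(\by_K+y_0\bq)-y_0G(\bq).
\]
A concave $1$-homogeneous function is superadditive, so $G_f(\by)\ge G(\by_K)$, and hence $I(G_f)\ge I(G)$. For $s\ge0$, the density of $\bX_K+s\bq$ is at most $\e^{s|\bq|}$ times the density of $\bX_K$. Because $G\ge0$ on the orthant, we get
\[
I(G_f)\le\E\,G(\bX_K+X_0\bq)\le I(G)\,\E\,\e^{X_0|\bq|}=\frac{I(G)}{1-|\bq|}.
\]
Now apply Lemma~\ref{lem:hom}.
\end{proof}

\begin{theorem}\label{thm:naive}
Suppose that $N$ is in regime \textup{(A)} or \textup{(B)}. Then $\alpha^0(J,N)\le(1+o(1))\,d/W$, uniformly over $J$. If $J$ is as in \eqref{eq:J} and $\bv_0$ has $o(d)$ nonzero coordinates, then $\alpha^0(J,N)\sim d/W$.
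\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:hom} and Proposition~\ref{prop:upper}, with $n=d+2$, to the second integral in \eqref{eq:vol}. Each node needs one value of $f$.

For the lower bound, let $K:=\{j:v_{0j}=0\}$, so that $n\sim d$ and $\bq=\zero$. Run the method on $-H(\bw(\bx))$, and let $Y$ be the image under $\bw$ of the set of queries. As in Theorem~\ref{thm:main}, both functions $-G^\pm(\bw(\bx))$ are consistent with the data. By Lemma~\ref{lem:embed}, their na\"{i}ve relaxations have volumes $c_JI(G^\pm)$. Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\subsection{The cut-off ratio}

We might hope that the errors in the two volumes cancel in their quotient. The next result rules this out.

\begin{theorem}\label{thm:ratio}
Suppose that $\log N\ll d$. Then there is a sequence $\delta=\delta(d)\to0$ with the following property, for all large $d$. For every $J$ as in \eqref{eq:J} and every method with $N$ queries, there are piecewise-linear convex functions $f^+,f^-$, with $f^\pm(\zero)=0$, such that
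\[
\rho(f^+,J)\le2\delta\qquad\text{and}\qquad\rho(f^-,J)\ge1-2\delta,
\]
and such that the method receives identical data from suitable oracles for $f^+$ and $f^-$.
\end{theorem}
\begin{proof}
By enlarging $N$, we may assume that $N+1$ is in regime (B). Let $n:=\lfloor d/2\rfloor$, and let $K$ index the $n$ smallest $q_j$, so that $|\bq|\le1/2$. We have $W\ll n$. So Proposition~\ref{prop:lower} gives $m$ and a positive $\delta\to0$ such that $I(G^+)\ge1/2$ and $I(G^-)\le\delta^2$ whenever $1\le|Y|\le N+1$.

Let $\varphi(\bx):=(\one^\top\bx-|\bv_0|)_+$. This convex function vanishes at $\zero$ and is affine on $J$, so $\vol(P(\varphi,J))=0$. For $\varphi$, the second integrand in \eqref{eq:vol} is
\[
\min\{\one^\top\bx-z|\bv_0|,\ (1-z)|\bv_0|\},
\]
which is positive in the interior of $\hat J$. So we can choose $\beta>0$ with $\vol(P^0(\beta\varphi,J))=c_J\delta$.

Run the method on $\beta\varphi(\bx)-H(\bw(\bx))$, using $\bg$ and fixed subgradients of $\varphi$. Let $Y$ consist of $\bq$ and the images under $\bw$ of the queries. Put
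\[
f^\pm(\bx):=\beta\varphi(\bx)-G^\pm(\bw(\bx)).
\]
By Lemmas~\ref{lem:fool} and~\ref{lem:embed}, both functions are consistent with the vertex values and with all of the answers. By Lemma~\ref{lem:embed} and the linearity of \eqref{eq:vol},
\[
\vol(P(f^\pm,J))=c_J\tau^\pm,\qquad\vol(P^0(f^\pm,J))=c_J(\tau^\pm+\delta),
\]
where $\tau^+\ge1/2$ and $\tau^-\le2\delta^2$. So $\rho(f^\pm,J)=\delta/(\tau^\pm+\delta)$, and the result follows.
\end{proof}

Thus, on these simplices, every deterministic estimate of the cut-off ratio from $\e^{o(d)}$ queries has worst-case error at least $1/2-o(1)$. The constant estimate $1/2$ does essentially as well.

\begin{remark}
The restriction to deterministic methods is necessary, by a standard argument. Berwald's inequality \cite{Be} states that a nonnegative concave function $g$ on a convex body in $\R^d$ satisfies $\E g^2\le\frac{2(d+1)}{d+2}(\E g)^2$ under the uniform distribution. So each integrand in \eqref{eq:vol} has variance at most its squared mean. By Chebyshev's inequality, $\lceil8/\varepsilon^2\rceil$ uniform samples for each integral give both volumes with relative error at most $\varepsilon$, with probability at least $3/4$. This determines $\rho(f,J)$ up to $O(\varepsilon)$, in every dimension.
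\end{remark}

\subsection{The log-sum-exp function}

The experiment in \cite[Sec.~4.3]{XL} uses the conical product rule of \cite{St}. In degree $2r-1$, it has $r^d$ nodes, so Theorem~\ref{thm:main} does not apply to it. We show directly that it can be wrong by a factor of order at least $d$, for fixed $r$. Normalized to total weight $1$, the rule is the law of the random point $\bx\in\Delta_d$ with
\begin{equation}\label{eq:conical}
x_j=\zeta_j\prod_{i<j}(1-\zeta_i),\qquad j=1,\dots,d.
\end{equation}
Here the $\zeta_j$ are independent, and the law of $\zeta_j$ is the normalized $r$-point Gauss--Jacobi rule for the weight $(1-s)^{d-j}$ on $[0,1]$.

\begin{proposition}\label{prop:lse}
Suppose that $d,r\ge2$, $f(\bx):=\log\bigl(\frac1d\sum_{j=1}^d\e^{x_j}\bigr)$ and $J:=u(\one-\Delta_d)$. Let $A_u$ be the estimate of $\vol(P(f,J))$ obtained from \eqref{eq:vol} and the rule \eqref{eq:conical}, carried to $J$ by $\bx\mapsto u(\one-\bx)$. Then
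\[
\lim_{u\to\infty}\frac{A_u}{\vol(P(f,J))}\ge\frac d{6r(r+1)}.
\]
\end{proposition}
\begin{proof}
The function $f$ is within $\log d$ of the largest coordinate. So $(\mu-f)(u(\one-\bx))/u\to\min_jx_j$, uniformly on $\Delta_d$. By Lemma~\ref{lem:hom}, this limit has mean $1/(d(d+1))$. It remains to bound $\E\min_jx_j$ under \eqref{eq:conical}.

The values of $\zeta_j$ are the zeros of the shifted Jacobi polynomial
\[
{}_2F_1(-r,r+d-j+1;1;s)=1-r(r+d-j+1)s+\cdots.
\]
They are positive, and their reciprocals sum to $r(r+d-j+1)$. Hence $\zeta_j\ge1/(r(r+d-j+1))$. Because $r\ge2$, the Gauss--Jacobi rules are exact for quadratics, so
\[
\E(1-\zeta_i)=\frac{d-i+1}{d-i+2},\qquad\E(1-\zeta_i)^2=\frac{d-i+1}{d-i+3}.
\]
Therefore $M_j:=\frac{d+1}{d-j+2}\prod_{i<j}(1-\zeta_i)$ is a positive martingale, with $M_1=1$ and $\E M_d^2=\frac{3(d+1)}{2(d+2)}<\frac32$. Doob's maximal inequality gives $\PP(\max_j|M_j-1|\ge s)\le1/(2s^2)$. Thus,
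\[
\E\min_jM_j\ge\int_{1/\sqrt2}^1\Bigl(1-\frac1{2s^2}\Bigr)ds=\frac32-\sqrt2>\frac1{12}.
\]
Finally,
\[
x_j\ge\frac{(d-j+2)\,M_j}{(d+1)\,r(r+d-j+1)}\ge\frac{2M_j}{(d+1)\,r(r+1)}.
\]
So $\E\min_jx_j\ge1/(6(d+1)r(r+1))$, and the result follows.
\end{proof}

For the rule of degree $5$, the bound is $d/72$. This does not conflict with the experiment in \cite{XL}, which has $d=3$ and a different family of simplices.

\section{Conclusions}\label{sec:conc}

We studied how accurately the volume comparison of \cite{XL} can be carried out for a general convex function given by a first-order oracle.
\begin{itemize}
\item In regimes (A) and (B), we found the optimal deterministic factor for the volume of the perspective relaxation, including the leading constant. The rules that attain it are built from order statistics.
\item On the simplices \eqref{eq:J}, subexponentially many deterministic queries give asymptotically no worst-case information on the cut-off ratio. Random sampling estimates it with a number of samples that does not depend on $d$.
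\end{itemize}

We did not determine the leading constant in two ranges. When $N$ has exactly the order $(d/\log d)^k$, with $k\ge1$, monotonicity only places $\alpha(d,N)$ asymptotically between $d/U_k$ and $d/U_{k-1}$. When $N=\lceil\e^{cd}\rceil$, Corollary~\ref{cor:exp} shows that the factor is bounded, but we do not know its exact dependence on $c$. It would also be useful to know which structural assumptions on $f$ allow a bounded factor with polynomially many deterministic queries.

\end{document}
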